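# A Short Proof of Safe Monotonic Improvement for Scalable Multi-agent Policy Optimization, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-agent reinforcement learning (MARL) needs local policy updates that do not lower the team return or break any cost constraint. Theorem 3.7 of Zhang et al. [1] claims both properties for a sequential update of $\kappa$-hop policies. That theorem cannot be proved as printed: we give a two-agent game that meets its assumptions and violates both conclusions. We correct the update and prove both conclusions exactly, for every $\kappa$ and without assumptions of spatial decay. The proof applies $e^x\ge 1+x$ twice and adds the results. It needs no trust region theorem, advantage decomposition or Dobrushin estimate. The resulting penalty coefficient is the best one that depends only on the discount factor and the range of the payoff.

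## 1 Introduction

When networked agents learn a shared task, each sees only part of the system, yet its decisions can endanger the others. A useful update rule should depend on local observations and still keep the joint policy safe and improving.

Existing guarantees draw on two lines of work. The first extends the trust region bound [2] to agents that update in turn [3], and then to cost constraints [4]. The second uses spatial decay of correlations to truncate value functions to $\kappa$-hop neighborhoods [5, 6]. Zhang et al. [1] combine them. Their argument passes through four Dobrushin-type lemmas, an advantage decomposition, two truncation estimates and two applications of the trust region bound.

Their update misses two effects. Steps that separately raise the reward can jointly lower it, and one agent's step changes another agent's cost at first order. **We therefore do not prove the printed statement, which is false. We prove its two conclusions for a corrected update.** The contributions are the following.

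- We prove from first principles one two-sided inequality that serves both rewards and costs (Proposition 3.3).
- We deduce monotonic improvement, safety and feasibility of every subproblem (Theorem 3.4). One version keeps the form of the published update, in which each agent uses a reward surrogate, its own cost surrogates and a KL radius (Corollary 3.5).
- We show that a correction is necessary (Proposition 4.1) and that the coefficient in our inequality is sharp (Proposition 4.2).

The complete proof of Theorem 3.4 is in Appendices A.1–A.3.

## 2 Preliminaries

### 2.1 Constrained Markov game

Agents $1,\dots,n$ are the vertices of a graph. The state is $\mathbf s=(s^1,\dots,s^n)$, the joint action is $\mathbf a=(a^1,\dots,a^n)$, and the discount factor is $\gamma\in[0,1)$. The initial distribution and the transition kernel are arbitrary.

Agent $i$ observes $o^i=s_{\mathcal N^i_\kappa}$, the states within graph distance $\kappa$ of $i$. It chooses a policy $\pi^i(a^i\mid o^i)$ from an arbitrary class $\Pi^i_\kappa$, and the joint policy is $\boldsymbol\pi=\prod_i\pi^i$. The spaces may be discrete or Euclidean; for continuous actions, policies are densities.

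For a bounded measurable payoff $f(\mathbf s,\mathbf a)$, put

$$J_f(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}\sum_{t\ge0}\gamma^tf(\mathbf s_t,\mathbf a_t),\qquad \nu_f=\frac{\sup f-\inf f}{(1-\gamma)^2}.\tag{1}$$

The team maximizes $J_R$ for a bounded reward $R$. Agent $i$ owns a finite family $\mathcal C^i$ of bounded costs, and $\mathcal C$ is the disjoint union of these families. Each $f\in\mathcal C$ has a threshold $c_f$.

Throughout, $\boldsymbol\pi$ is the current joint policy, $\hat\pi^i$ is a candidate policy, and $\bar{\boldsymbol\pi}$ is the new joint policy. We call $\boldsymbol\pi$ *safe* if every slack $\sigma_f=c_f-J_f(\boldsymbol\pi)$ is nonnegative.

Let $d_{\boldsymbol\pi}=(1-\gamma)\sum_t\gamma^t\Pr_{\boldsymbol\pi}(\mathbf s_t\in\cdot)$. The size of a step is

$$D^i(\hat\pi^i)=\mathbb E_{\mathbf s\sim d_{\boldsymbol\pi}}\,D_{\rm KL}\big(\pi^i(\cdot\mid o^i)\,\|\,\hat\pi^i(\cdot\mid o^i)\big).\tag{2}$$

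Replacing the expectation by a supremum gives $D^i_{\max}\ge D^i$. We use the convention $0\cdot\infty=0$.

### 2.2 Spatial correlation decay

We recall the assumptions of [1] only to verify them in the counterexample. Let $W^{ij}$ be the largest $\ell_1$ change in the law of agent $i$'s next state caused by changing $(s^j,a^j)$ alone. Assumption 2.1 of [1] asks for $\beta>0$ and $\zeta\in[0,2/\gamma)$ with

$$\max_i\sum_j e^{\beta\,\mathrm{dist}(i,j)}W^{ij}\le\zeta.\tag{3}$$

Assumption 2.2 of [1] asks that states outside $\mathcal N^i_\kappa$ change $\pi^i$ by at most $\xi\phi^\kappa$, where $\xi\ge0$ and $\phi=e^{-\beta}$.

## 3 Scalable constrained policy optimization

This section first interprets the local surrogate as a sum of effects of single decisions. It then compares the sum of the surrogates with the true change in value, and derives the update from that comparison.

### 3.1 Truncated advantage function

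Let $Q_f$ and $V_f$ be the action value and state value of $f$ under $\boldsymbol\pi$. The advantage of agent $i$ is

$$A^i_f(\mathbf s,a^i)=\mathbb E_{\mathbf a^{-i}\sim\boldsymbol\pi^{-i}}Q_f(\mathbf s,\mathbf a)-V_f(\mathbf s).$$

A truncation must eliminate the unobserved states, and [1] does not fix how. We average over them, as in [7]. Other choices are covered by Corollary 3.6.

**Definition 3.1.** The truncated advantage and the local surrogate are

$$A^i_{f,\kappa}(o^i,a^i)=\mathbb E_{\mathbf s\sim d_{\boldsymbol\pi}}\big[A^i_f(\mathbf s,a^i)\mid o^i\big],\qquad L^i_f(\hat\pi^i)=\frac{1}{1-\gamma}\,\mathbb E_{\mathbf s\sim d_{\boldsymbol\pi},\,a^i\sim\hat\pi^i}\,A^i_{f,\kappa}(o^i,a^i).\tag{4}$$

A *decision* is a pair $k=(t,i)$, standing for the action of agent $i$ at time $t$. Write $\mathbb E$ for expectation under $\boldsymbol\pi$. Write $\mathbb E_k$ for expectation when decision $k$ is drawn from $\bar\pi^i$ and all other decisions follow $\boldsymbol\pi$.

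**Lemma 3.2.** *With $F_T=f(\mathbf s_T,\mathbf a_T)$, every $\kappa$-hop policy $\bar\pi^i$ satisfies*

$$L^i_f(\bar\pi^i)=\sum_{t\ge0}\sum_{T\ge t}\gamma^T\big(\mathbb E_{(t,i)}F_T-\mathbb EF_T\big).\tag{5}$$

The proof is in Appendix A.1. In particular $L^i_f(\pi^i)=0$, and truncation introduces no error.

### 3.2 Monotonic improvement and safety

**Proposition 3.3.** *For every bounded payoff $f$ and all $\kappa$-hop joint policies $\boldsymbol\pi,\bar{\boldsymbol\pi}$,*

$$\Big|J_f(\bar{\boldsymbol\pi})-J_f(\boldsymbol\pi)-\sum_{i=1}^nL^i_f(\bar\pi^i)\Big|\le\nu_f\sum_{i=1}^nD^i(\bar\pi^i).\tag{6}$$

The proof is in Appendix A.2. Inequality (6) lets each agent account separately for its effect on each payoff. Call $U^i_f:\Pi^i_\kappa\to(-\infty,\infty]$ a *charge* if

$$U^i_f\ge L^i_f+\nu_fD^i\qquad\text{and}\qquad U^i_f(\pi^i)=0.\tag{7}$$

Both $L^i_f+\nu_fD^i$ and $L^i_f+\nu_fD^i_{\max}$ are charges. With the latter, $-U^i_{-R}$ is the usual penalized objective $L^i_R-\nu_RD^i_{\max}$.

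**Theorem 3.4.** *Let $\boldsymbol\pi$ be a safe $\kappa$-hop joint policy, and fix charges for all agents and all $f\in\{-R\}\cup\mathcal C$. For $i=1,\dots,n$ in turn, let $\bar\pi^i$ solve*

$$\max_{\hat\pi^i\in\Pi^i_\kappa}\ -U^i_{-R}(\hat\pi^i)\qquad\text{s.t.}\quad U^i_f(\hat\pi^i)\le\Xi^i_f:=\sigma_f-\sum_{l<i}U^l_f(\bar\pi^l)\quad\text{for all }f\in\mathcal C.\tag{8}$$

*Then $\pi^i$ is feasible in the $i$-th problem, and*

$$J_R(\bar{\boldsymbol\pi})\ge J_R(\boldsymbol\pi),\qquad J_f(\bar{\boldsymbol\pi})\le c_f\quad\text{for all }f\in\mathcal C.$$

*The same holds if each $\bar\pi^i$ is merely a feasible point with nonnegative objective.*

The proof is in Appendix A.3. A safe starting policy is also assumed in [1, Appendix C.7]. Since $\bar{\boldsymbol\pi}$ is again safe, the theorem applies at every iteration.

### 3.3 Algorithm

In a round of (8), each agent receives the remaining budgets $\Xi^i_f$, chooses its policy, subtracts its charges and passes the budgets on. With the charges above, it needs a $\kappa$-hop critic for every cost. The next version needs critics only for the reward and the agent's own costs, as in [1].

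**Corollary 3.5.** *Let $g(x)=x+\sqrt{x/2}$. Take $U^i_f=L^i_f+\nu_fD^i_{\max}$ for $f\in\{-R\}\cup\mathcal C^i$, and $U^i_f=\nu_f\,g(D^i_{\max})$ for the other costs. These are charges, so Theorem 3.4 holds for the update*

$$\begin{aligned}\max_{\hat\pi^i\in\Pi^i_\kappa}\ \ &L^i_R(\hat\pi^i)-\nu_RD^i_{\max}(\hat\pi^i)\\ \text{s.t.}\ \ &D^i_{\max}(\hat\pi^i)\le\delta^i,\qquad L^i_f(\hat\pi^i)+\nu_fD^i_{\max}(\hat\pi^i)\le\Xi^i_f\quad(f\in\mathcal C^i),\end{aligned}\tag{9}$$

*where $\delta^i=\min\{g^{-1}(\Xi^i_f/\nu_f):f\in\mathcal C\setminus\mathcal C^i,\ \nu_f>0\}$ and $\min\emptyset=\infty$.*

**Corollary 3.6.** *Suppose $|\tilde A(o^i,a^i)-A^i_f(\mathbf s,a^i)|\le\alpha$ everywhere, and let $\tilde L$ be the surrogate (4) formed from $\tilde A$. Then*

$$\tilde L(\hat\pi^i)-\tilde L(\pi^i)+\frac{\alpha}{1-\gamma}\sqrt{2D^i_{\max}(\hat\pi^i)}+\nu_fD^i_{\max}(\hat\pi^i)$$

*is a charge.*

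Both are proved in Appendix A.4. Corollary 3.6 covers any truncation with an error bound, such as $\alpha=O(\phi^\kappa)$. The error multiplies the size of the step, so the guarantees remain exact.

## 4 Examples

This section answers two questions. Does the update of [1] need correcting? Can the coefficient in (6) be lowered?

### 4.1 Setup

Put $\mu^i_f=2\gamma\max|A^i_{f,\kappa}|/(1-\gamma)^2$ and $K^i=\sum_{l<i}D^l_{\max}(\bar\pi^l)$. In our notation, the update in [1, Theorem 3.7] maximizes

$$L^i_R(\hat\pi^i)-\eta'\phi^\kappa-\mu^i_RD^i_{\max}(\hat\pi^i)\tag{10}$$

subject to

$$\begin{aligned}L^i_f(\hat\pi^i)+\eta''\phi^\kappa+\mu^i_f\big(K^i+D^i_{\max}(\hat\pi^i)\big)&\le\sigma_f&&(f\in\mathcal C^i),\\ \mathbf 1_{h<i}\big(L^h_f(\bar\pi^h)+\eta''\phi^\kappa\big)+\mu^h_f\big(K^i+D^i_{\max}(\hat\pi^i)\big)&\le\sigma_f&&(f\in\mathcal C^h,\ h\ne i).\end{aligned}\tag{11}$$

Each of $\eta',\eta''$ has the form $\frac{M\xi}{1-\gamma}+\frac{(2+\xi)\gamma\zeta}{1-\gamma\zeta}$ for a constant $M$. The second line of (11) spells out the KL radius in [1, Eq. (38)]. The statement of the theorem indexes one of its coefficients by $i$ instead of $h$. In our example all the coefficients are equal, so the two versions agree.

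The corrected update (9) differs in three ways. It replaces $\mu$ by $\nu$, it charges a square-root term to the costs of other agents, and it drops the constant margins.

### 4.2 Results

**Proposition 4.1.** *For every $\gamma\in(0,1)$ and $\kappa\ge2$, there are a two-agent game with binary local states and actions, and a policy $\boldsymbol\pi$ with positive slacks, such that:*

1. *both assumptions of [1] hold, with $\zeta=1/2$ and $\xi=0$;*
2. *each agent's problem (10)–(11), over all $\kappa$-hop policies, has a unique solution;*
3. *the resulting joint policy has a strictly smaller return and violates the constraints of both agents.*

The proof is in Appendix B.1. The advantages in this game do not depend on the state, so the choice of truncation plays no role.

**Proposition 4.2.** *For each $\gamma\in[0,1)$, no coefficient smaller than $(1-\gamma)^{-2}$ makes (6) valid for all $n$ and all games with payoff in $[0,1]$.*

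The proof is in Appendix B.2.

## 5 Related work

### 5.1 Trust region methods and safe MARL

The sequential scheme comes from Kuba et al. [3], who also point out that individually improving steps can conflict. Spending the constraint slack agent by agent is due to Gu et al. [4], building on constrained policy optimization [8]. Appendix A.3 follows their bookkeeping. Their cost bound, which [1] adapts, omits the first-order effect of the other agents (Remark B.2).

Su and Lu [9] prove improvement for independent updates with full state information and no constraints. Their bound weights each surrogate by $1/n$ and carries both a KL penalty and a square-root KL penalty. The arguments in [1, 3, 4, 9] all start from the trust region bound [2], which rests on the performance difference identity, a coupling or perturbation estimate, and Pinsker's inequality. The proof of Theorem 3.4 uses none of these.

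### 5.2 Likelihood lower bounds

Applying $e^x\ge1+x$ to a trajectory likelihood ratio is the classical lower bound behind expectation-maximization in reinforcement learning; see Dayan and Hinton [10] and Le Roux [11, Lemma 1]. Kumar and Zilberstein [12] use expectation-maximization for decentralized planning. Vaswani et al. [13] obtain a single-agent lower bound with the same averaged KL penalty and coefficient as (6), for a surrogate built from logarithms of ratios.

Inequality (13) below is this classical bound. The step added here is (14), which applies it to the complementary payoff, one decision at a time. The payoff-weighted logarithms then cancel, leaving the linear surrogates of [1]. We know of no earlier statement of (6).

### 5.3 Local critics

Truncation under spatial decay is developed in [5, 6]. Averaging a value function over hidden states under the current policy goes back to Jaakkola, Singh and Jordan [7]. Decay remains relevant to how closely $\kappa$-hop policies approach the unrestricted optimum. It is not needed to compare two $\kappa$-hop policies.

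## 6 Conclusion

Theorem 3.7 of [1] fails as printed. Once the penalty coefficient is corrected and each agent is charged for its effect on the others' costs, both conclusions hold in every constrained Markov game with bounded payoffs. They follow from one elementary inequality.

## A Supplementary materials for Section 3

### A.1 The proof of Lemma 3.2

Changing decision $(t,i)$ does not change the law of $\mathbf s_t$, and every other decision follows $\boldsymbol\pi$. By the definitions of $Q_f$ and $V_f$, the inner sum in (5) is therefore

$$\gamma^t\,\mathbb E\Big[\mathbb E_{a\sim\bar\pi^i(\cdot\mid o^i_t)}A^i_f(\mathbf s_t,a)\Big].$$

Summing over $t$ gives $(1-\gamma)^{-1}\mathbb E_{\mathbf s\sim d_{\boldsymbol\pi},\,a\sim\bar\pi^i}A^i_f(\mathbf s,a)$. The law of $a$ depends on $\mathbf s$ only through $o^i$, so conditioning on $o^i$ turns this into (4). ∎

### A.2 The proof of Proposition 3.3

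The claim is trivial if $f$ is constant or some $D^i(\bar\pi^i)$ is infinite. Otherwise, shift and rescale $f$ so that $\inf f=0$ and $\sup f=1$. For $k=(t,i)$, let

$$\ell_k=\log\frac{\bar\pi^i(a^i_t\mid o^i_t)}{\pi^i(a^i_t\mid o^i_t)},\qquad\text{so that}\qquad D^i(\bar\pi^i)=-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\ell_{(t,i)}.\tag{12}$$

Each $\ell_k$ with $\gamma^t>0$ is integrable, because $\mathbb Ee^{\ell_k}\le1$ and $D^i(\bar\pi^i)$ is finite.

Fix $T$ with $\gamma^T>0$. Put $F=F_T\in[0,1]$, and let $k$ range over the decisions at times $t\le T$. A change of measure and $e^x\ge1+x$ give

$$\mathbb E_{\bar{\boldsymbol\pi}}F\ \ge\ \mathbb E\big[Fe^{\sum_k\ell_k}\big]\ \ge\ \mathbb EF+\sum_k\mathbb E[F\ell_k],\tag{13}$$

$$\mathbb E_k[1-F]\ \ge\ \mathbb E\big[(1-F)e^{\ell_k}\big]\ \ge\ \mathbb E[1-F]+\mathbb E[(1-F)\ell_k].\tag{14}$$

In each line the exponential is the likelihood ratio of the trajectory up to time $T$, since the transition kernels and unchanged decisions cancel. The first inequality only discards trajectories that $\boldsymbol\pi$ cannot produce, and these contribute nonnegatively.

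Add (14), for every $k$, to (13). The terms $\mathbb E[F\ell_k]$ cancel, leaving

$$\mathbb E_{\bar{\boldsymbol\pi}}F-\mathbb EF-\sum_k\big(\mathbb E_kF-\mathbb EF\big)\ \ge\ \sum_k\mathbb E\ell_k.$$

Multiply by $\gamma^T$ and sum over $T$. The sums may be reordered, since the left side has $n(T+1)+1$ differences bounded by $1$ and the right side has only nonpositive terms. By (5), (12) and $\sum_{T\ge t}\gamma^T=\gamma^t/(1-\gamma)$,

$$J_f(\bar{\boldsymbol\pi})-J_f(\boldsymbol\pi)-\sum_iL^i_f(\bar\pi^i)\ \ge\ -\frac1{(1-\gamma)^2}\sum_iD^i(\bar\pi^i).$$

Replacing $f$ by $1-f$ negates the left side and gives the other half of (6). ∎

### A.3 The proof of Theorem 3.4

Safety of $\boldsymbol\pi$ means that $\Xi^1_f\ge0$ for all $f\in\mathcal C$. Suppose all $\Xi^i_f\ge0$. Then $\pi^i$ is feasible in (8) with objective $0$. Hence $U^i_{-R}(\bar\pi^i)\le0$, and feasibility of $\bar\pi^i$ gives $\Xi^{i+1}_f=\Xi^i_f-U^i_f(\bar\pi^i)\ge0$. By induction, these statements hold for all $i\le n$.

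By (6) and (7),

$$J_f(\bar{\boldsymbol\pi})-J_f(\boldsymbol\pi)\le\sum_iU^i_f(\bar\pi^i).$$

For $f=-R$, the right side is at most $0$, which proves improvement. For $f\in\mathcal C$, it equals $\sigma_f-\Xi^{n+1}_f\le\sigma_f$, which proves safety. ∎

### A.4 The proofs of Corollaries 3.5 and 3.6

We use Pinsker's inequality in the following form: if $h$ takes values in an interval of length $b$, then $|\mathbb E_qh-\mathbb E_ph|\le b\sqrt{D_{\rm KL}(p\|q)/2}$. By Appendix A.1, $L^i_f$ may be computed from $A^i_f$ in place of $A^i_{f,\kappa}$.

For Corollary 3.5, take $h=A^i_f(\mathbf s,\cdot)$. It has mean zero under $\pi^i$, and we may take $b=(1-\gamma)\nu_f$. Averaging over $\mathbf s$ gives $L^i_f\le\nu_f\sqrt{D^i_{\max}/2}$, so $\nu_fg(D^i_{\max})$ satisfies (7). As $g$ is an increasing bijection of $[0,\infty)$, the constraints of (8) for the other agents' costs say exactly that $D^i_{\max}\le\delta^i$.

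For Corollary 3.6, take $h=A^i_f(\mathbf s,\cdot)-\tilde A(o^i,\cdot)$ and $b=2\alpha$. This gives

$$L^i_f(\hat\pi^i)\le\tilde L(\hat\pi^i)-\tilde L(\pi^i)+\frac{\alpha}{1-\gamma}\sqrt{2D^i_{\max}(\hat\pi^i)},$$

and (7) follows. ∎

## B Supplementary materials for Section 4

### B.1 The proof of Proposition 4.1

**Constants.** For $|y|<\frac12$, let $\psi(y)=-\frac12\log(1-4y^2)$. This is $D_{\rm KL}\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+y)\big)$. The function

$$H(y)=(1-\gamma)y-\gamma\psi(y)$$

is strictly concave, has $H'(0)>0$, and tends to $-\infty$ at $\pm\frac12$. It therefore has a unique maximizer $x\in(0,\frac12)$, which depends only on $\gamma$. Put $p=x/64$ and $\sigma=\gamma px$. Choose $\varepsilon>0$ so small that, with $\mu=\gamma\varepsilon/(1-\gamma)^2$,

$$\frac{\varepsilon x}{1-\gamma}+2\mu\psi(x)\le\frac\sigma2,\qquad \varepsilon<\frac{x}{1+x},\qquad\varepsilon<2\gamma\sigma.\tag{15}$$

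**The game.** Two adjacent agents have states and actions in $\{0,1\}$, and $\mathbf s_0=(0,0)$. The next states are drawn independently, with $s^i_{t+1}\sim\mathrm{Ber}(p\,a^{3-i}_t)$. The payoffs are

$$R=\mathbf 1[a^1\ne a^2]+2\varepsilon a^1a^2,\qquad C^i=s^i+\varepsilon a^i.$$

Under $\boldsymbol\pi$, both agents act uniformly in every state. The thresholds are set so that both slacks equal $\sigma$.

**The assumptions.** We have $W^{12}=W^{21}=2p$ and $W^{11}=W^{22}=0$. Thus (3) holds with $\phi=e^{-\beta}=4p<1$ and $\zeta=\frac12$. Each neighborhood contains both agents, so $\xi=0$ is admissible. For $\kappa\ge2$,

$$\eta''\phi^\kappa=\frac{\gamma}{1-\gamma/2}(4p)^\kappa\le32\gamma p^2=\frac\sigma2.\tag{16}$$

**The update.** Under $\boldsymbol\pi$, the action $a^i$ affects neither future rewards nor future values of $C^i$. Hence

$$A^i_R=A^i_{C^i}=\varepsilon\big(a^i-\tfrac12\big),$$

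and every KL coefficient in (10)–(11) equals $\mu$. Write $\hat\pi^i(1\mid\mathbf s)=\frac12+y_{\mathbf s}$. Up to an additive constant and the factor $\varepsilon/(1-\gamma)^2$, the objective (10) is

$$(1-\gamma)\,\mathbb E_{d_{\boldsymbol\pi}}y_{\mathbf s}-\gamma\max_{\mathbf s}\psi(y_{\mathbf s})\ \le\ \mathbb E_{d_{\boldsymbol\pi}}H(y_{\mathbf s})\ \le\ H(x).$$

Since $d_{\boldsymbol\pi}$ has full support, the value $H(x)$ is attained exactly when $y\equiv x$. If the agents make this choice in turn, each left side in (11) is at most

$$\frac{\varepsilon x}{1-\gamma}+\eta''\phi^\kappa+2\mu\psi(x)\le\sigma,$$

by (15) and (16). So $y\equiv x$ is the unique solution, first for agent 1 and then for agent 2.

**The outcome.** If both agents play $1$ with probability $q$, then

$$(1-\gamma)J_R=2q(1-q)+2\varepsilon q^2,\qquad(1-\gamma)J_{C^i}=(\gamma p+\varepsilon)q.$$

Moving from $q=\frac12$ to $q=\frac12+x$ gives

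$$J_R(\bar{\boldsymbol\pi})-J_R(\boldsymbol\pi)=\frac{2x\big(\varepsilon(1+x)-x\big)}{1-\gamma}<0,\qquad J_{C^i}(\bar{\boldsymbol\pi})-J_{C^i}(\boldsymbol\pi)=\frac{\sigma+\varepsilon x}{1-\gamma}>\sigma.$$

The return falls and both constraints are violated. ∎

*Remark B.1 (other readings of [1]).* If the surrogates are defined without the factor $1/(1-\gamma)$, the same proof works with $H(y)=(1-\gamma)^2y-\gamma\psi(y)$. Letting agent 2's reward surrogate depend on agent 1's new policy does not rescue the theorem either. After agent 1's step, every policy of agent 2 gives

$$J_{C^2}(\bar{\boldsymbol\pi})-J_{C^2}(\boldsymbol\pi)\ge\frac{\sigma-\varepsilon/2}{1-\gamma}>\sigma,$$

by the last condition in (15).

*Remark B.2 (where the earlier proof fails).* For the reward, Eq. (36) of [1] uses Assumption 2.2 to bound the distance between an old and a new policy. That assumption only compares one policy at two states.

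For the costs, Lemma C.3 of [1] and Lemma 4.3 of [4] bound the effect of other agents by a multiple of their KL divergences. In the game above, let agent 1 alone move by a small $y>0$. Then $J_{C^2}$ rises by $\gamma py/(1-\gamma)$, while agent 2's surrogate is zero and $\psi(y)=O(y^2)$. No finite coefficient makes those bounds true. This is why (8) charges every agent for every cost, and why $g$ contains a square root.

### B.2 The proof of Proposition 4.2

Take $n\ge2$ agents with binary states and actions, $\mathbf s_0=\mathbf 0$, and $s^i_{t+1}=\max(s^i_t,a^i_t)$. Let $f=\max_i\max(s^i,a^i)$. Under $\boldsymbol\pi$, every agent always plays $0$. Under $\bar{\boldsymbol\pi}$, each plays $1$ with probability $\theta=n^{-1/2}$.

Then $d_{\boldsymbol\pi}$ is concentrated at $\mathbf 0$, and $A^i_f(\mathbf 0,a^i)=a^i/(1-\gamma)$. Hence $L^i_f(\bar\pi^i)=\theta/(1-\gamma)^2$ and $D^i(\bar\pi^i)=-\log(1-\theta)$. Since $J_f(\bar{\boldsymbol\pi})-J_f(\boldsymbol\pi)\le1/(1-\gamma)$, any valid coefficient is at least

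$$\frac{n\theta(1-\gamma)^{-2}-(1-\gamma)^{-1}}{-n\log(1-\theta)}.$$

This tends to $(1-\gamma)^{-2}$ as $n\to\infty$. ∎

## C The discussion of limitations

The guarantees require exact slacks, and critics that are exact or have a known error bound. The coefficient $\nu_f$ can be much larger than the published $\mu^i_f$, so the corrected steps can be smaller. As with the radius in [1, Theorem 3.7], scalar budget information must pass among all agents. Nothing here bears on the empirical performance of Scal-MAPPO-L, which its authors present as an approximation of their theoretical update.
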